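\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{s}}
\newcommand{\hi}{\overline{s}}
\newcommand{\ssd}{\preccurlyeq_{\mathrm{SSD}}}
\setlist[enumerate]{label=(\roman*)}

\title[Sharing Risk in Small Groups]{The Exact Worst-Case Cost of Sharing Risk in Small Groups\\ with Risk-Averse Monetary Utilities}
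\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much welfare can be lost in a risk-sharing market when at most $t$ agents take part in any one trade. Agents have bounded endowments with sum $S$, and concave monetary utilities that are law-invariant under a common atomless probability. For every $t\ge2$ and $\eta>0$, finitely many trades, none of which makes a participant worse off, bring total welfare within $\eps_t(S)+\eta$ of its maximum. The constant $\eps_t(S)$ is explicit, does not depend on the preferences or on the number of agents, and is best possible for every $S$ and $t$. It is at most $(\E[S]-\operatorname{ess\,inf}S)/t$. If $S$ has distribution function $F$ and a continuous positive density $f$ on a compact interval, then it is asymptotic to $(\int\sqrt{f/F})^2/(4t^2)$. The same constant is the exact worst-case inefficiency of a comonotone allocation that no $t$ agents can improve, over all quasi-concave, strongly risk-averse utilities that are strictly increasing in cash. Such an allocation is approximately supported by a pricing measure of explicit form. For law-invariant coherent risk measures, this worst-case inefficiency lies between $\eps_{4t}(S)/2$ and $\eps_t(S)$.
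\end{abstract}

\maketitle

\section{Introduction}

Efficient risk sharing is a property of a whole market, but the contracts that are supposed to produce it have only a few parties each. The efficient outcome itself is well understood. \cite{borch} and \cite{wilson} describe it under expected utility. The comonotone improvement theorem of \cite{lm}, extended by \cite{lr} and \cite{cdg}, shows that agents who respect second-order stochastic dominance (SSD) lose nothing by holding non-decreasing functions of the aggregate endowment. For law-invariant monetary utilities, optima exist by \cite{jst} and \cite{fs}. In the positively homogeneous case, \cite{gz} obtain a necessary condition for comonotone optima: after a joint minimization over all agents' sets of distortions, each layer of the aggregate endowment goes to an agent who values it most.

The agents of \cite{gz} are meant to trade without a central authority, yet this minimization involves all of them at once. With dual utilities the difficulty disappears, since layers are valued one by one and pairwise comparisons suffice. It appears as soon as an agent faces several capital requirements, as in the numerical example of that paper. The value of one layer then depends on which other layers are held, and a profitable trade may need many parties. Operational constraints break the layer-by-layer rule in a similar way, and \cite{bbl} solve the resulting planner's problem by linear programming. How close to efficiency can such a market come without a planner?

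In general equilibrium theory, this is the question of whether \emph{$t$-wise optimality}, the absence of an improving trade among $t$ agents, implies Pareto optimality. Pairs suffice under smoothness and interiority conditions (\citealp{rader,feldman}; see \citealp{flam} for risk sharing). Without such conditions, the known results require groups about as large as the number of commodities \citep{madden,gjpw,gs}. Neither kind of result covers the present market, in which utilities have kinks and there are infinitely many contingent commodities. We are not aware of any earlier bound on its inefficiency.

In this paper, we find the worst case exactly. Our main result (Theorem \ref{thm:main}) states that the agents can jointly give up at most an explicit amount of money $\eps_t(S)$ from a comonotone $t$-wise optimal allocation of $S$ without anyone being made worse off. This holds for any number of agents with quasi-concave, SSD-preserving utilities that are strictly increasing in cash. For every bounded $S$ and every $t$, the bound is attained by $t+1$ agents with law-invariant monetary utilities. For such utilities and $t\ge2$, Theorem \ref{thm:process} removes comonotonicity. From arbitrary endowments, finitely many trades among at most $t$ agents reduce the welfare loss to $\eps_t(S)$, up to any tolerance, and no smaller constant can be guaranteed. For instance,
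\[
\eps_t(S)\le\frac{\E[S]-\operatorname{ess\,inf}S}{t}\ \text{ for all }S,
\qquad
\eps_t(S)=\frac{1}{(t-1+\sqrt2)^2}\ \text{ for $S$ uniform on }[0,1].
\]
Thus the group size needed for a given accuracy is determined by the aggregate risk alone.

As in the classical results, small groups come from a Helly or Carath\'eodory argument. Dimension-free versions of these theorems in Hilbert space have errors of order $t^{-1/2}$ \citep{abmt}. The new step here is to reduce SSD, a continuum of inequalities, to exactly $t$ linear inequalities at the smallest possible cost. The matching economy is built from the adjusted Expected Shortfalls of \cite{bmw}; see also \cite{mw}. Its alternating pattern of layers is modelled on the perfect splines of the theory of $n$-widths \citep{pinkus}.

In the language of risk measures, positively homogeneous monetary utilities are coherent risk measures. For law-invariant ones, we show that the worst case is at least $\eps_{4t}(S)/2$, and we also bound the loss relative to the efficient total risk premium. We do not determine the exact constant for this subclass.

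Section \ref{sec:form} sets up the model, and Section \ref{sec:com} collects facts about comonotone allocations. Section \ref{sec:main} contains the main results, and Section \ref{sec:risk} treats coherent risk measures and an example. Section \ref{sec:concl} concludes. The longer proofs and two counterexamples are in the Appendix.

\section{Problem Formulation}\label{sec:form}

Let $\X:=L^\infty(\Omega,\mathcal F,\Pr)$, where the probability space is atomless. Agent $i\in\N:=\{1,\dots,n\}$ has an endowment $X_i\in\X$ and a utility $U_i:\X\to\R$. An \emph{allocation} is a vector $Y\in\X^n$ whose sum is $S:=\sum_iX_i$. We write $F$ for the distribution function of $S$, and $\lo$ and $\hi$ for its essential infimum and supremum.

We write $Z\ssd Z'$ if $\E[\phi(Z)]\le\E[\phi(Z')]$ for all non-decreasing concave $\phi$. A utility is \emph{SSD preserving} if it respects this order. It is then monotone and law-invariant.

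\begin{assumption}\label{as}
Each $U_i$ is quasi-concave and SSD preserving, and $U_i(Z+c)>U_i(Z)$ for all $Z\in\X$ and $c>0$.
\end{assumption}

A \emph{monetary utility} is a monotone concave functional with $U(Z+c)=U(Z)+c$ for all $c\in\R$. Law-invariant monetary utilities satisfy Assumption \ref{as} \citep[Section 4.1]{gz}. So do expected and rank-dependent utilities with a strictly increasing concave utility function and a convex distortion.

\begin{definition}
A \emph{$t$-trade} replaces an allocation $Y$ by an allocation $Y'$ that differs from $Y$ for at most $t$ agents and satisfies $U_i(Y_i')\ge U_i(Y_i)$ for all $i$. An allocation is \emph{$t$-wise optimal} if no $t$-trade from it makes some agent strictly better off.
\end{definition}

For $t\ge n$, this is Pareto optimality. Every allocation reached from the endowments by $t$-trades is individually rational.

We measure inefficiency by the distributable surplus of Allais; see \cite{luenberger}. For a non-empty group $C\subseteq\N$, let $S_C:=\sum_{i\in C}Y_i$ and
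\[
D_C(Y):=\sup\Big\{\eps\in\R:\ \sum_{i\in C}Z_i=S_C-\eps\text{ for some }Z_i\in\X\text{ with }U_i(Z_i)\ge U_i(Y_i)\Big\}\ge0 .
\]
We call $D(Y):=D_\N(Y)$ the \emph{loss} at $Y$. Under Assumption \ref{as}, $t$-wise optimality implies that $D_C(Y)=0$ whenever $|C|\le t$. For monetary utilities the converse holds as well, because side payments give
\begin{equation}\label{eq:welfare}
D_C(Y)=\sup\Big\{\sum_{i\in C}U_i(Z_i):\sum_{i\in C}Z_i=S_C\Big\}-\sum_{i\in C}U_i(Y_i).
\end{equation}
In that case, $D(Y)$ is the gap between the sup-convolution and the total welfare at $Y$.

\section{Comonotone Allocations}\label{sec:com}

\subsection{Tail Means and SSD}

For $Z\in\X$ with quantile function $q_Z$, let
\[
A_u(Z):=\frac1u\int_0^uq_Z(v)\,dv\quad(0<u\le1),\qquad A_0(Z):=\operatorname{ess\,inf}Z.
\]
Thus $-A_u(Z)$ is the Expected Shortfall of the loss $-Z$. We use the following standard facts (\citealp{follmer,ru}; \citealp[Section 4.A]{ss}).

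\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} $A_u$ is a law-invariant, positively homogeneous monetary utility. It is superadditive, additive on comonotone payoffs, and non-decreasing in $u$. If $\Pr(E)=u>0$, then $A_u(Z)\le\E[Z\mid E]$.
\item\label{a2} For $u>0$, $A_u(Z)=\max_{x}\{x-\E[(x-Z)_+]/u\}$. Hence $A_u(Z)$ is a convex function of $1/u$.
\item\label{a3} $Z\ssd Z'$ if and only if $A_u(Z)\le A_u(Z')$ for all $u\in(0,1]$. In that case there are copies $\tilde Z,\tilde Z'$ of $Z,Z'$ on some probability space with $\E[\tilde Z\mid\tilde Z']\le\tilde Z'$ \citep{strassen}.
\end{enumerate}

\begin{lemma}\label{lem:split}
If $Z_1,\dots,Z_r,T\in\X$ and $\sum_iZ_i\ssd T$, then there are $Z_i'\in\X$ with $\sum_iZ_i'=T$ and $Z_i\ssd Z_i'$ for all $i$.
\end{lemma}

\begin{proof}
Let $R:=\sum_iZ_i$, and take copies $\tilde R,\tilde T$ as in \ref{a3}. Choose bounded Borel functions with $a_i(R)=\E[Z_i\mid R]$ and $b_i(\tilde T)=\E[a_i(\tilde R)\mid\tilde T]$. Jensen's inequality gives $Z_i\ssd a_i(R)\ssd b_i(T)$. Moreover, $\sum_ib_i(T)\le T$. Add the remainder to $b_1(T)$.
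\end{proof}

\subsection{Layers}

Payoffs $Y_1,\dots,Y_n$ with sum $S$ are comonotone if and only if $Y_i=g_i(S)$ for non-decreasing functions $g_i:\R\to\R$ that sum to the identity \citep[Proposition 4.5]{denneberg}. These functions are $1$-Lipschitz, and their derivatives $h_i$ satisfy $h_i\ge0$ and $\sum_ih_i=1$ almost everywhere. For any non-decreasing Lipschitz function $g$ and any $u\in(0,1]$, Fubini's theorem gives
\begin{equation}\label{eq:tail}
A_u(g(S))=g(\lo)+\int_{\lo}^\infty\Big(1-\frac{F(x)}u\Big)_+g'(x)\,dx .
\end{equation}
For $\lo\le a\le b$, the \emph{layer} between $a$ and $b$ is $L[a,b]:=\min\{(S-a)_+,\,b-a\}$.

Two agents whose payoffs are not comonotone can both improve in the concave order, one of them strictly \citep[Theorem 3.1]{cdg}. Since pairwise comonotonicity implies comonotonicity, every $2$-wise optimal allocation is comonotone when utilities are strictly Schur concave, that is, strictly increasing in the concave order.

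\section{The Exact Loss from Trading in Small Groups}\label{sec:main}

\subsection{A Constant Attached to the Aggregate Endowment}

The function $\Pi(x):=\E[(x-S)_+]=\int_{\lo}^xF$ is continuous and strictly increasing on $[\lo,\infty)$. The layer $L[a,b]$ has face value $b-a$, and on average it pays $\Pi(b)-\Pi(a)$ less than this. Cut it into a senior and a junior part with equal expected shortfalls from face value, and compare their face values. That is, define $m(a,b)\in[a,b]$ and $c(a,b)$ by
\[
\Pi(m(a,b))=\frac{\Pi(a)+\Pi(b)}2,\qquad c(a,b):=2\,m(a,b)-a-b .
\]
Both functions are continuous. Let $\bar x:=2\hi-\lo$.

\begin{definition}
For an integer $t\ge1$,
\begin{equation}\label{eq:eps}
\eps_t(S):=\min_{\lo=x_0\le x_1\le\dots\le x_t=\bar x}\ \max_{1\le j\le t}\ c(x_{j-1},x_j).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:c}\leavevmode
\begin{enumerate}
\item $c(a,b)=\min_{0<\beta\le1}\int_a^b|1-F(x)/\beta|\,dx$. The minimum is attained at $\beta=F(m(a,b))$ if this number is positive; otherwise $a=b=\lo$. In particular, $c$ is non-negative and does not decrease when the interval is enlarged.
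\item If $\lo\le x_0\le\dots\le x_t\le\bar x$, then $\eps_t(S)\ge\min_jc(x_{j-1},x_j)$.
\item There are $\lo=x_0\le\dots\le x_t\le\bar x$ with $c(x_{j-1},x_j)=\eps_t(S)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $m=m(a,b)$. Since $\int_a^mF=\int_m^bF$,
\[
\int_a^b|1-F/\beta|\ \ge\ \int_a^m(1-F/\beta)-\int_m^b(1-F/\beta)=c(a,b),
\]
with equality if $\beta=F(m)>0$. If $F(m)=0$, then $\Pi(m)=0$, so that $a=b=\lo$.

(ii) Given a partition $(x_j')$ as in \eqref{eq:eps}, let $j\ge1$ be the first index with $x_j'\ge x_j$. Then $[x_{j-1}',x_j']\supseteq[x_{j-1},x_j]$, and (i) applies.

(iii) If $\eps_t(S)=0$, take all $x_j=\lo$. Otherwise, let $0<\eps<\eps_t(S)$, and define
\begin{equation}\label{eq:greedy}
x_0:=\lo,\qquad x_j:=\max\{x\in[x_{j-1},\bar x]:c(x_{j-1},x)\le\eps\}.
\end{equation}
Then $x_t<\bar x$ by \eqref{eq:eps}, so $c(x_{j-1},x_j)=\eps$ for all $j\le t$ by continuity. Let $\eps\uparrow\eps_t(S)$ and pass to a convergent subsequence.
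\end{proof}

By monotonicity of $c$, the recursion \eqref{eq:greedy} reaches $\bar x$ within $t$ steps exactly when $\eps\ge\eps_t(S)$. The constant can therefore be computed by bisection.

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let $S\in\X$ and $t\ge1$.
\begin{enumerate}
\item Under Assumption \ref{as}, every comonotone allocation $Y$ of $S$ satisfies
\begin{equation}\label{eq:main}
D(Y)\le\eps_t(S)+n\max_{|C|\le t}D_C(Y).
\end{equation}
In particular, if $Y$ is comonotone and $t$-wise optimal, then $D(Y)\le\eps_t(S)$.
\item There are $t+1$ agents with law-invariant monetary utilities and a comonotone $t$-wise optimal allocation $Y$ of $S$ with $D(Y)=\eps_t(S)$.
\end{enumerate}
\end{theorem}

If $t\ge2$ and utilities are strictly Schur concave, then $t$-wise optimal allocations are automatically comonotone. In general, neither comonotonicity nor SSD consistency can be dropped from (i); see Appendix \ref{app:counter}.

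In the economy of part (ii), the agents form a chain, and each pair of neighbours holds the senior and junior parts of one layer. If every pair swaps these parts, then the amount $\eps_t(S)$ is released. If even one agent is absent, nothing can be gained.

\begin{corollary}\label{cor:size}\leavevmode
\begin{enumerate}
\item $\eps_t(S)\le(\E[S]-\lo)/t$. For each $t$, no factor smaller than $1/t$ is valid for all $S$.
\item $\eps_t(S)=0$ if and only if $S$ takes at most $t$ values, up to a null set.
\item If $S$ has a density $f$ that is continuous and positive on $[\lo,\hi]$, then
\[
\lim_{t\to\infty}t^2\,\eps_t(S)=\frac14\bigg(\int_{\lo}^{\hi}\sqrt{\frac{f(x)}{F(x)}}\,dx\bigg)^2 .
\]
\end{enumerate}
\end{corollary}

Part (ii) is the analogue of the classical parity between the number of traders and the number of commodities. Parts (i) and (iii) describe what happens below that threshold. Note that $\E[S]-\lo$ is the largest risk premium that a monotone agent could attach to $S$. A comonotone allocation that no pair can improve loses at most half of it.

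\subsection{An Algorithmic Approach without a Planner}

Inequality \eqref{eq:main} says that whenever the loss exceeds $\eps_t(S)$, some small group can capture a fixed share of the excess. Arbitrary endowments can first be made nearly comonotone by bilateral transfers of the kind used by \cite{lm}. This gives our second main result.

\begin{theorem}\label{thm:process}
Let $2\le t\le n$, and let all utilities be law-invariant monetary utilities.
\begin{enumerate}
\item For any endowments with sum $S$ and any $\eta>0$, some finite sequence of $t$-trades leads from the endowments to an allocation $Y$ with $D(Y)\le\eps_t(S)+\eta$.
\item Start from a comonotone allocation. In each round, let a group of $t$ agents make a $t$-trade to a comonotone division of its holdings that maximizes its total utility. If a group with the largest gain is always chosen, then the loss after $r$ rounds is at most
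\[
\eps_t(S)+(1-1/n)^r\,(\E[S]-\lo).
\]
If the groups are drawn independently and uniformly, then the loss converges almost surely to a limit that is at most $\eps_t(S)$.
\item For every $S\in\X$ and $\eta>0$, there is such an economy, with $n=t+1$ and aggregate endowment $S$, in which every allocation reachable by $t$-trades has loss at least $\eps_t(S)-\eta$.
\end{enumerate}
\end{theorem}

By (i) and (iii), $\eps_t(S)$ is exactly the supremum, over these economies, of the loss that cannot be traded away in groups of $t$. In the random version of (ii), each group uses only the holdings and preferences of its own members. Some of the bilateral trades in (i) may leave both parties indifferent, and we give no useful bound on their number.

\subsection{Supporting Prices}

Different groups at a $t$-wise optimal allocation may be supported by different prices. The next result shows that a single price nearly supports all agents. Fix a minimizer $(x_j)$ of \eqref{eq:eps}, let $m_j:=m(x_{j-1},x_j)$, and discard the indices with $F(m_j)=0$. The remaining thresholds $m_1\le\dots\le m_k$, where $k\le t$, do not depend on preferences.

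\begin{proposition}\label{prop:price}
Under Assumption \ref{as}, let $Y$ be comonotone and $t$-wise optimal. Then there are a probability vector $p\in\R^k$ and numbers $e_i\ge0$ with $\sum_ie_i\le\eps_t(S)$ such that the pricing measure
\[
\Q:=\sum_{j=1}^kp_j\,\Pr(\,\cdot\mid S\le m_j)
\]
satisfies $\E^\Q[Z]\ge\E^\Q[Y_i]-e_i$ for all $i\in\N$ and all $Z\in\X$ with $U_i(Z)\ge U_i(Y_i)$.
\end{proposition}

This is an approximate second welfare theorem. If a complete market opened at the prices $\Q$, then agent $i$ could save at most $e_i$ while keeping the same utility.

\section{Small Groups in Risk-Sharing Markets}\label{sec:risk}

\subsection{Law-Invariant Coherent Risk Measures}

Suppose that agent $i$ evaluates the loss $-Z$ by a law-invariant coherent risk measure $\rho_i$. Then $U_i(Z):=-\rho_i(-Z)$ is a law-invariant, positively homogeneous monetary utility, as in \cite{gz}. The utilities in Theorem \ref{thm:main}(ii) are not positively homogeneous, but imposing this property can save only constant factors in the loss and in the group size.

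\begin{proposition}\label{prop:coherent}
For every $S\in\X$ and $t\ge1$, there are $2t+1$ agents and a comonotone $t$-wise optimal allocation $Y$ of $S$ such that each $\rho_i$ is the maximum of finitely many coherent distortion risk measures and $D(Y)\ge\eps_{4t}(S)/2$.
\end{proposition}

The constant $\eps_t(S)$ allows for extreme risk aversion. Under positive homogeneity, there is also a bound that scales with the agents' actual risk premia $\pi_i(Z):=\E[Z]-U_i(Z)$.

\begin{proposition}\label{prop:relative}
Let each $U_i$ be a law-invariant, positively homogeneous monetary utility, let $S$ be non-constant, and let $t\ge2$. Choose any points $\lo=x_0<m_1<x_1<\dots<m_{t-1}<x_{t-1}=\hi$, and set $\beta_j:=F(m_j)$ and
\[
r:=\max_{1\le j\le t-1}\ \frac{\int_{x_{j-1}}^{x_j}|1-F(x)/\beta_j|\,dx}{\E[S]-A_{\beta_j}(S)} .
\]
If $Y$ is comonotone and $t$-wise optimal, then $\sum_i\pi_i(Y_i)\le(1+r)\sum_i\pi_i(Z_i)$ for every allocation $Z$.
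\end{proposition}

\subsection{An Example -- A Uniform Aggregate Risk}

Let $S$ be uniform on $[0,1]$, so that $\bar x=2$. For $0\le a\le b\le1$,
\[
c(a,b)=\sqrt{2(a^2+b^2)}-a-b,\qquad c(a,\bar x)=\tfrac12(1-a)^2 .
\]
Set $\eps:=(t-1+\sqrt2)^{-2}$ and $x_j:=\eps\,j(j+\sqrt2)$ for $0\le j<t$. For $1\le j<t$ we have $(x_j-x_{j-1})^2=2\eps(x_j+x_{j-1})+\eps^2$, which means that $c(x_{j-1},x_j)=\eps$. Also $x_{t-1}=1-\sqrt{2\eps}$, so $c(x_{t-1},\bar x)=\eps$. By \eqref{eq:eps} and Lemma \ref{lem:c}(ii),
\[
\eps_t(S)=(t-1+\sqrt2)^{-2}.
\]

In Proposition \ref{prop:relative}, let $\delta:=\pi/(2t)$ and $x_j:=\frac12-\frac{\cos((2j+1)\delta)}{2\cos\delta}$, and let $m_j$ be the midpoint of $[x_{j-1},x_j]$. This interval has midpoint $\frac12(1-\cos2j\delta)$ and length $\sin(2j\delta)\tan\delta$, which gives $r=2\tan^2\delta$. The values are as follows.

\begin{center}
\begin{tabular}{l|ccccc}
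Group size $t$&1&2&3&5&10\\\hline
Exact worst-case loss $\eps_t(S)$&0.5&0.172&0.086&0.034&0.009\\
Bound $1+r$ for coherent agents&--&3&1.667&1.211&1.050
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

With law-invariant monetary utilities, trade in small groups need not lead to a Pareto optimum. However, the loss that cannot be traded away is bounded independently of the size of the market, and its worst case is the explicit constant $\eps_t(S)$. For comonotone $t$-wise optimal allocations, the same constant applies to all utilities satisfying Assumption \ref{as}. Groups of size of order $1/\eps$ therefore always suffice for a loss of $\eps$. For a continuous positive density, order $1/\sqrt\eps$ is both sufficient and, in the worst case, necessary.

\appendix

\section{Proofs of the Main Results}

\subsection{Finding an Improving Group}

Let Assumption \ref{as} hold, and let $Y_i=g_i(S)$ be a comonotone allocation with $h_i=g_i'$. A \emph{grid} is a sequence $\lo=x_0\le m_1\le x_1\le\dots\le m_k\le x_k$ such that the levels $\beta_j:=F(m_j)$ satisfy $\beta_1>0$ and $\beta_k=1$. For $Z\in\X$, define $M_i(Z)\in\R^k$ by
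\[
M_{ij}(Z):=A_{\beta_j}(Y_i)-A_{\beta_j}(Z)-d_{ij},\qquad
d_{ij}:=\int_{x_{j-1}}^{x_j}\Big|1-\frac{F(x)}{\beta_j}\Big|\,h_i(x)\,dx .
\]

\begin{lemma}\label{lem:key}
Suppose that $U_i(Z_i)\ge U_i(Y_i)$ for all $i$, and let $\lambda$ be a probability vector on $\N$. Then some group $C$ with $|C|\le k$ satisfies
\[
D_C(Y)\ \ge\ \eta:=\min_{1\le j\le k}\sum_i\lambda_iM_{ij}(Z_i).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $k$ agents.} Let $K\subset\R^k$ be the convex hull of the vectors $M_i(Z_i)$. Starting at $\sum_i\lambda_iM_i(Z_i)$, move in the direction $(1,\dots,1)$ as far as possible within $K$. The endpoint is on the boundary of $K$ in $\R^k$, so it lies in a supporting hyperplane and is a convex combination of those $M_i(Z_i)$ that lie in this hyperplane. By Carath\'eodory's theorem in dimension $k-1$, at most $k$ of them are needed. Hence we may replace $\lambda$ by a probability vector whose support $C$ has at most $k$ elements and which satisfies $\sum_i\lambda_iM_{ij}(Z_i)\ge\eta$ for all $j$.

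\emph{Step 2: from $k$ levels to all levels.} We claim that
\begin{equation}\label{eq:all}
\sum_{i\in C}\lambda_i\big(A_u(Y_i)-A_u(Z_i)\big)\ge\eta\qquad\text{for all }u\in(0,1].
\end{equation}
For $x\ge\lo$, let $H_i(u,x):=g_i(\lo)+\int_{\lo}^x(1-F/u)\,h_i$. This is an affine function of $1/u$. By \eqref{eq:tail}, $A_u(Y_i)\ge H_i(u,x)$ and $A_{\beta_j}(Y_i)=H_i(\beta_j,m_j)$. The latter equality implies that
\begin{equation}\label{eq:H}
H_i(\beta_j,x)\ge A_{\beta_j}(Y_i)-d_{ij}\qquad\text{for }x\in[x_{j-1},x_j].
\end{equation}

If $u\le\beta_1$, then $A_u(Y_i)\ge g_i(\lo)=H_i(\beta_1,x_0)$ and $A_u(Z_i)\le A_{\beta_1}(Z_i)$. By \eqref{eq:H}, $A_u(Y_i)-A_u(Z_i)\ge M_{i1}(Z_i)$.

If $\beta_j\le u\le\beta_{j+1}$, write $1/u=\theta/\beta_j+(1-\theta)/\beta_{j+1}$ with $\theta\in[0,1]$. Then
\begin{align*}
A_u(Y_i)&\ge H_i(u,x_j)=\theta H_i(\beta_j,x_j)+(1-\theta)H_i(\beta_{j+1},x_j),\\
A_u(Z_i)&\le\theta A_{\beta_j}(Z_i)+(1-\theta)A_{\beta_{j+1}}(Z_i),
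\end{align*}
where the second line uses \ref{a2}. The point $x_j$ belongs to both $[x_{j-1},x_j]$ and $[x_j,x_{j+1}]$, so \eqref{eq:H} gives
\[
A_u(Y_i)-A_u(Z_i)\ge\theta M_{ij}(Z_i)+(1-\theta)M_{i,j+1}(Z_i).
\]
Since $\theta$ does not depend on $i$ and $\beta_k=1$, this proves \eqref{eq:all}.

\emph{Step 3: the trade.} As the space is atomless, $S=q_S(\xi)$ for some uniform random variable $\xi$. By law invariance, we may replace each $Z_i$ by $q_{Z_i}(\xi)$. All the $Y_i$ and $Z_i$ are then comonotone. Let $R_i:=(1-\lambda_i)Y_i+\lambda_iZ_i$, so that $U_i(R_i)\ge U_i(Y_i)$ by quasi-concavity. By comonotone additivity and \eqref{eq:all},
\[
A_u\Big(\sum_{i\in C}R_i\Big)\le A_u(S_C)-\eta\qquad\text{for all }u\in(0,1].
\]
Thus $\sum_{i\in C}R_i\ssd S_C-\eta$. Lemma \ref{lem:split} divides $S_C-\eta$ into payoffs that dominate the $R_i$ in SSD, and so $D_C(Y)\ge\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

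(i) Take a minimizer of \eqref{eq:eps}, and let $m_j:=m(x_{j-1},x_j)$. Discard the initial intervals with $F(m_j)=0$, which equal $\{\lo\}$. Since $c\ge0$, we have $m_t\ge(x_{t-1}+\bar x)/2\ge\hi$, so the last level is $1$. We obtain a grid with $k\le t$, and by Lemma \ref{lem:c}(i),
\begin{equation}\label{eq:dsum}
\sum_id_{ij}=c(x_{j-1},x_j)\le\eps_t(S).
\end{equation}
Suppose that $\sum_iZ_i=S-\eps$ and $U_i(Z_i)\ge U_i(Y_i)$ for all $i$. By \ref{a1}, $\sum_iA_u(Y_i)=A_u(S)$ and $\sum_iA_u(Z_i)\le A_u(S)-\eps$. Hence $\sum_iM_{ij}(Z_i)\ge\eps-\eps_t(S)$ for all $j$. Lemma \ref{lem:key} with $\lambda_i=1/n$ gives a group of at most $t$ agents with $D_C(Y)\ge(\eps-\eps_t(S))/n$. Taking the supremum over $\eps$ proves \eqref{eq:main}.

\medskip
(ii) Let $\eps:=\eps_t(S)$. If $\eps=0$, risk-neutral agents with equal shares will do, so assume that $\eps>0$. Take $x_0,\dots,x_t$ from Lemma \ref{lem:c}(iii), and let $m_j:=m(x_{j-1},x_j)$ and $u_l:=F(x_l)$. Then $u_l>0$ for $l\ge1$. Define senior and junior layers by
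\[
B_j:=L[x_{j-1},m_j],\qquad J_j:=L[m_j,x_j]\qquad(1\le j\le t),
\]
and set $B_0:=\lo$, $J_0:=\lo-\eps$, and $B_{t+1}:=J_{t+1}:=(S-x_t)_+$. We claim that
\[
A_{u_l}(B_j)-A_{u_l}(J_j)=\eps\,\One_{\{l\ge j\}}\qquad(0\le l\le t,\ 0\le j\le t+1).
\]
This is clear for $j=0$ and $j=t+1$, so let $1\le j\le t$. If $l<j$, both tail means vanish. If $l\ge j$, then $F\le u_l$ on $[x_{j-1},x_j]$, and by \eqref{eq:tail} the difference is
\[
\int_{x_{j-1}}^{m_j}(1-F/u_l)-\int_{m_j}^{x_j}(1-F/u_l)=c(x_{j-1},x_j)=\eps .
\]

Label the agents $0,\dots,t$, and let
\[
Y_i:=B_i+J_{i+1},\qquad Z_i:=J_i+B_{i+1}.
\]
Then $Y$ is a comonotone allocation of $S$, $\sum_iZ_i=S-\eps$, and
\begin{equation}\label{eq:diag}
A_{u_l}(Y_i)-A_{u_l}(Z_i)=\eps\,\One_{\{l=i\}} .
\end{equation}
Define law-invariant monetary utilities by
\[
U_i(Z):=\min_{0\le l\le t,\ l\ne i}\big\{A_{u_l}(Z)-A_{u_l}(Y_i)\big\}.
\]
By \eqref{eq:diag}, $U_i(Z_i)=0=U_i(Y_i)$, and so $D(Y)\ge\eps$. A group $C$ of at most $t$ agents omits some agent $l$. For any division $(Y_i')_{i\in C}$ of $S_C$, \ref{a1} gives
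\begin{equation}\label{eq:block}
\sum_{i\in C}U_i(Y_i')\le\sum_{i\in C}\big(A_{u_l}(Y_i')-A_{u_l}(Y_i)\big)\le A_{u_l}(S_C)-A_{u_l}(S_C)=0 .
\end{equation}
Thus $Y$ is $t$-wise optimal, and $D(Y)=\eps$ by (i). \qed

\subsection{Proof of Corollary \ref{cor:size}}

(i) Since $\int_{\lo}^{\bar x}(1-F)=\E[S]-\lo$, there is a partition into $t$ intervals on each of which $1-F$ has integral $(\E[S]-\lo)/t$. Apply Lemma \ref{lem:c}(i) with $\beta=1$.

For sharpness, let $0<p<1/2$, and let $S$ take the values $0,\dots,t$ with $F(j)=p^{t-j}$. Let $x_j:=j+p$. For $1\le j\le t$ we have $\int_{x_{j-1}}^jF\le p^{t-j+1}=\int_j^{x_j}F$. Hence $m(x_{j-1},x_j)\ge j$ and $c(x_{j-1},x_j)\ge1-2p$. By Lemma \ref{lem:c}(ii), $\eps_t(S)\ge1-2p\ge(1-2p)(\E[S]-\lo)/t$. Let $p\downarrow0$.

\medskip
(ii) By Lemma \ref{lem:c}(i) and right-continuity, $c(a,b)=0$ if and only if $F$ is constant on $[a,b)$. The interval $[\lo,\bar x)$ is a union of at most $t$ such intervals if and only if $S$ takes at most $t$ values.

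\medskip
(iii) For $\lo\le a<b\le\hi$, let $\chi(a,b):=\int_a^b\sqrt{f/F}$, which is at most $2/\sqrt{\min f}$. The inverse $\psi$ of $\Pi$ satisfies $-\psi''(\Pi(x))=f(x)/F(x)^3$ on $(\lo,\hi)$. For $a>\lo$, the number $-c(a,b)$ is a second difference of $\psi$, so
\[
c(a,b)=-\tfrac14\,\psi''(\zeta)\,\big(\Pi(b)-\Pi(a)\big)^2,\qquad
\chi(a,b)=\int_{\Pi(a)}^{\Pi(b)}\sqrt{-\psi''},
\]
for some $\zeta$ between $\Pi(a)$ and $\Pi(b)$. Fix $a_0\in(\lo,\hi)$. By uniform continuity, $c(a,b)=(\frac14+o(1))\chi(a,b)^2$ as $\chi(a,b)\to0$, uniformly over $[a,b]\subseteq[a_0,\hi]$. Cutting $[a_0,\hi]$ into $t$ pieces of equal $\chi$-length and using Lemma \ref{lem:c}(ii) gives
\[
\liminf_{t\to\infty}t^2\eps_t(S)\ge\tfrac14\,\chi(a_0,\hi)^2 .
\]

Let $K:=\max f/\min f$. We have $\chi(a,b)\ge(F(b)-F(a))/\sqrt{F(b)\max f}$. Lemma \ref{lem:c}(i) with $\beta=F(b)$ therefore gives, for all $\lo\le a<b\le\hi$,
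\[
c(a,b)\le\frac{(F(b)-F(a))^2}{F(b)\min f}\le K\chi(a,b)^2 .
\]
Let $\Lambda:=\chi(a_0,\hi)+2\sqrt K\,\chi(\lo,a_0)$ and, for $t>3$, let $d:=\Lambda/(t-3)$. Cut $[\lo,a_0]$ into pieces of $\chi$-length at most $d/(2\sqrt K)$, cut $[a_0,\hi]$ into pieces of $\chi$-length at most $d$, and add $[\hi,\bar x]$, on which $c=0$. At most $\Lambda/d+3=t$ intervals are needed, and each has $c\le(\frac14+o(1))d^2$. Hence $\limsup_tt^2\eps_t(S)\le\Lambda^2/4$. Let $a_0\downarrow\lo$. \qed

\subsection{Proof of Theorem \ref{thm:process}}

We measure the distance between allocations by $\max_i\|Y_i-Y_i'\|_\infty$.

\begin{lemma}\label{lem:smooth}
Let all utilities be SSD preserving, and let $\delta>0$. From any allocation, finitely many $2$-trades lead to an allocation within distance $10n^2\delta$ of a comonotone allocation.
\end{lemma}

\begin{proof}
After discarding a null set, partition $\Omega$ into finitely many events of positive probability, on each of which every $Y_i$ oscillates by at most $\delta$. Write $y_i(E):=\E[Y_i\mid E]$. Suppose that there are cells $E,E'$ and agents $i,l$ with
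\begin{equation}\label{eq:cross}
y_i(E)-y_i(E')\ge3\delta\qquad\text{and}\qquad y_l(E')-y_l(E)\ge3\delta .
\end{equation}
Let agent $i$ pay $T:=\delta\,(\Pr(E')\One_E-\Pr(E)\One_{E'})$ to agent $l$. Both gaps in \eqref{eq:cross} remain at least $2\delta$. Hence every value of $Y_i-T$ on $E$ is at least every value of $Y_i-T$ on $E'$. For a concave $\phi:\R\to\R$ with right derivative $\phi'$, it follows that
\[
\E[\phi(Y_i)]-\E[\phi(Y_i-T)]\le\E[\phi'(Y_i-T)\,T]\le0 .
\]
Similarly, $\E[(Y_i-T)T]\ge0$, so $\E[(Y_i-T)^2]\le\E[Y_i^2]-\E[T^2]$. The same statements hold for agent $l$ with $-T$ in place of $T$. The transfer is therefore a $2$-trade. It leaves the oscillations within cells unchanged, and it lowers $\sum_i\E[Y_i^2]$ by an amount that is bounded away from zero, since there are finitely many cells. After finitely many transfers, \eqref{eq:cross} has no solution.

Call the resulting allocation $Y$. For states $\omega,\omega'$, let $\Delta_i:=Y_i(\omega')-Y_i(\omega)$. If some $\Delta_i\ge5\delta$, then every $\Delta_l>-5\delta$. Consequently, $S(\omega')\le S(\omega)$ implies that $\Delta_i\le5n\delta$ for all $i$. Let
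\[
Y_i'(\omega):=\sup\{Y_i(\omega'):S(\omega')\le S(\omega)\}.
\]
These payoffs are non-decreasing functions of $S$, and $0\le Y_i'-Y_i\le5n\delta$. Their sum $S'$ is within $5n^2\delta$ of $S$. Write $Y_i'=g_i(S')$ with non-decreasing $1$-Lipschitz functions that sum to the identity. Then $(g_i(S))_i$ is a comonotone allocation within $10n^2\delta$ of $Y$.
\end{proof}

(i) Since $U_i(Z)\le U_i(0)+\E[Z]$, all the $D_C$ are finite. The supremum in \eqref{eq:welfare} is monotone and translation invariant as a function of $S_C$, so each $D_C$ is Lipschitz in $Y$. By \eqref{eq:main}, we can fix $\delta$ so small that every allocation $Y$ produced by Lemma \ref{lem:smooth} satisfies
\[
D(Y)\le\eps_t(S)+n\max_{|C|\le t}D_C(Y)+\eta/2 .
\]
Apply the lemma. If $D(Y)\le\eps_t(S)+\eta$, stop. Otherwise, some group of at most $t$ agents has $D_C(Y)>\eta/(2n)$. With suitable side payments, it has a $t$-trade that lowers $D$ by at least $\eta/(2n)$. Make this trade and repeat. Since $D\ge0$ and no trade increases $D$, the procedure stops.

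\medskip
(ii) The supremum in \eqref{eq:welfare} is attained by a comonotone division of $S_C$ \citep[Theorem 2.5]{fs}, and side payments turn it into a $t$-trade. Since $S_C$ is a non-decreasing function of $S$, the whole allocation remains comonotone. The gain $D_C$ does not decrease when $C$ is enlarged, so the maximum in \eqref{eq:main} is attained by a group of exactly $t$ agents. A trade by such a group reduces $(D-\eps_t(S))_+$ to at most $1-1/n$ times its value. The initial loss is at most $\eps_1(S)\le\E[S]-\lo$, by \eqref{eq:main} with $t=1$ and Corollary \ref{cor:size}(i). This proves the first claim.

Under random draws, a best group is drawn in each round with conditional probability at least $1/\binom nt$. Almost surely, this happens infinitely often. Since $D$ never increases, the second claim follows.

\medskip
(iii) We may assume that $\eps_t(S)>0$. Take $Y_i$, $Z_i$, and $U_i$ from the proof of Theorem \ref{thm:main}(ii), and let $Y$ be the vector of endowments. We perturb the utilities to rule out trades that leave everyone indifferent. For $0<\kappa<1$, define law-invariant monetary utilities
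\[
V_i(Z):=\inf_{0<u\le1}\{A_u(Z)-A_u(Y_i)\},\qquad U_i^\kappa:=(1-\kappa)U_i+\kappa V_i .
\]
In the economy with utilities $U_i^\kappa$, \eqref{eq:welfare} gives $D(Y)\ge\eps_t(S)+\kappa\sum_iV_i(Z_i)$. This is at least $\eps_t(S)-\eta$ for small $\kappa$.

It remains to show that any $t$-trade from $Y$ to $Y'$, made by a group $C$, has $Y'=Y$. Let $v_i:=V_i(Y_i')$. Since $U_i^\kappa(Y_i')\ge0$, \eqref{eq:block} gives $\sum_{i\in C}v_i\ge0$. For every $u\in(0,1]$,
\[
A_u(Y_i')\ge A_u(Y_i)+v_i\quad(i\in C),\qquad\sum_{i\in C}A_u(Y_i')\le\sum_{i\in C}A_u(Y_i).
\]
All of these must be equalities, and $\sum_{i\in C}v_i=0$. Thus $Y_i'$ has the law of $Y_i+v_i$. Then $v_i=U_i^\kappa(Y_i')\ge0$, so all the $v_i$ vanish. By the Hardy--Littlewood inequality, $\E[Y_l'Y_i]\le\E[Y_lY_i]$ for $i,l\in C$. The two sides have the same sum over $l\in C$, so equality holds. In particular, $\E[Y_i'Y_i]=\E[Y_i^2]=\E[(Y_i')^2]$, which gives $Y_i'=Y_i$. \qed

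\subsection{Proof of Proposition \ref{prop:price}}

Use the grid from the proof of Theorem \ref{thm:main}(i), and let
\[
K_i:=\{M_i(Z):Z\in\X,\ U_i(Z)\ge U_i(Y_i)\}\subseteq\R^k .
\]
By law invariance, $Z$ may be restricted to non-decreasing functions of one uniform random variable. The map $M_i$ is affine on these, so $K_i$ is convex by quasi-concavity of $U_i$. Every point of the convex hull $K$ of $\bigcup_iK_i$ therefore has the form $\sum_i\lambda_iM_i(Z_i)$. By Lemma \ref{lem:key} and $t$-wise optimality, $K$ does not meet the open positive orthant. Separation gives a probability vector $p$ with $p\cdot v\le0$ for all $v\in K$.

Let $e_i:=\sum_jp_jd_{ij}$, so that $\sum_ie_i\le\eps_t(S)$ by \eqref{eq:dsum}. If $U_i(Z)\ge U_i(Y_i)$, then by \ref{a1},
\[
\E^\Q[Z]\ge\sum_jp_jA_{\beta_j}(Z)\ge\sum_jp_jA_{\beta_j}(Y_i)-e_i=\E^\Q[Y_i]-e_i .
\]
The last equality holds because $Y_i$ is a non-decreasing function of $S$. \qed

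\section{Counterexamples}\label{app:counter}

Let $n=t+1$, and let $E_1,\dots,E_n$ be a partition of $\Omega$ into events of probability $1/n$. In both examples $S=0$, so that $\eps_t(S)=0$, and $K>0$ is arbitrary.

\emph{Comonotonicity is needed in Theorem \ref{thm:main}(i).} Let $U_i:=A_{1/n}$ and $Y_i:=K(\One_{E_i}-1/n)$. For $|C|\le t$, we have $A_{1/n}(S_C)=-K|C|/n=\sum_{i\in C}U_i(Y_i)$. By superadditivity, $Y$ is $t$-wise optimal. However, the zero allocation shows that $D(Y)\ge K$. This example also shows why Theorem \ref{thm:process}(i) must allow trades that leave the parties indifferent.

\emph{SSD consistency is needed.} Let $U_i(Z):=\min_{l\ne i}\E[Z\mid E_l]$, which is a positively homogeneous monetary utility, and let $Y=0$. The total utility of a group that omits agent $l$ is at most $\E[S_C\mid E_l]=0$. Hence $Y$ is comonotone and $t$-wise optimal. The payoffs $-K\One_{E_i}$ have utility $0$ and sum to $-K$, so $D(Y)=\infty$.

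\section{Proofs for Section \ref{sec:risk}}

\subsection{Proof of Proposition \ref{prop:coherent}}

We may assume that $\eps:=\eps_{4t}(S)>0$. Take the points $x_l$, the levels $u_l$, and the payoffs $Y_i,Z_i$ from the proof of Theorem \ref{thm:main}(ii), with $4t$ in place of $t$. For $1\le j\le2t$, choose $\theta_j\in[0,1]$ with
\[
\frac1{u_{2j-1}}=\frac{\theta_j}{u_{2j-2}}+\frac{1-\theta_j}{u_{2j}},
\]
except that $\theta_1:=0$ if $u_0=0$. Define
\[
G_j:=\theta_jA_{u_{2j-2}}+(1-\theta_j)A_{u_{2j}},\qquad\Delta_j:=G_j-A_{u_{2j-1}} .
\]
By \ref{a1} and \ref{a2}, $\Delta_j$ is non-negative and comonotone additive, and it vanishes on constants. By \eqref{eq:tail}, it vanishes on layers below $x_{2j-2}$, whose tail means are affine in $1/u$ for $u\ge u_{2j-2}$. It also vanishes on layers above $x_{2j}$, whose tail means are zero for $u\le u_{2j}$.

By \eqref{eq:diag}, $\Delta_j(Z_{2j-1})=\Delta_j(Y_{2j-1})+\eps\ge\eps$. Since $Z_{2j-1}=L[m_{2j-1},m_{2j}]$ is comonotone with $S-Z_{2j-1}$, it follows that $\Delta_j(S)\ge\eps$. Therefore
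\[
G_j':=G_j-\frac{\eps}{\Delta_j(S)}\,\Delta_j
\]
is a convex combination of $G_j$ and $A_{u_{2j-1}}$, and $G_j'(S)=G_j(S)-\eps$.

Let $I$ range over the $t$-element subsets of $\{1,\dots,2t\}$, and set
\[
G:=\frac1{2t}\sum_{j=1}^{2t}G_j,\qquad V_I:=\frac1{2t}\Big(\sum_{j\in I}G_j+\sum_{j\notin I}G_j'\Big).
\]
Each $V_I$ is a mixture of tail means, so it corresponds to a coherent distortion risk measure. Moreover, $V_I(S)=G(S)-\eps/2$ for every $I$. Consider agents $0,\dots,2t$ with
\[
U_0:=\min_IV_I,\qquad U_j:=\min_{I\ni j}V_I\quad(1\le j\le2t),
\]
and the comonotone allocation $Y^*:=(S,0,\dots,0)$.

Given a group $C$ with $|C|\le t$, choose $I\supseteq C\setminus\{0\}$. For $i\in C$, we have $U_i\le V_I$, with equality at $Y_i^*$. By superadditivity, no division of $S_C$ has total utility above $V_I(S_C)=\sum_{i\in C}U_i(Y_i^*)$. Thus $Y^*$ is $t$-wise optimal.

Now give $L[x_{2j-2},x_{2j}]$ to agent $j\ge1$, and $\lo+(S-x_{4t})_+$ to agent $0$. By the vanishing properties of the $\Delta_j$, each agent's utility agrees with $G$ on this payoff. Total utility is $G(S)$, and hence $D(Y^*)\ge\eps/2$. \qed

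\subsection{Proof of Proposition \ref{prop:relative}}

Adding $m_t=x_t=\hi$ gives a grid with $k=t$. Let $Z$ be an allocation, and set
\[
\eps:=\sum_i\pi_i(Y_i)-(1+r)\sum_i\pi_i(Z_i),\qquad
Z_i':=(1+r)\big(Z_i-U_i(Z_i)\big)+U_i(Y_i).
\]
Then $U_i(Z_i')=U_i(Y_i)$ and $\sum_i\E[Z_i']=\E[S]-\eps$. By \ref{a1},
\[
\sum_iA_u(Z_i')\le\E[S]-\eps-(1+r)\big(\E[S]-A_u(S)\big).
\]
For every $j\le t$, it follows that
\[
\sum_iM_{ij}(Z_i')\ge\eps+r\big(\E[S]-A_{\beta_j}(S)\big)-\int_{x_{j-1}}^{x_j}\Big|1-\frac F{\beta_j}\Big|\ \ge\ \eps .
\]
By Lemma \ref{lem:key}, some group of at most $t$ agents has $D_C(Y)\ge\eps/n$. Since $Y$ is $t$-wise optimal, $\eps\le0$. \qed

\begin{thebibliography}{99}

\bibitem[Adiprasito et~al.(2020)]{abmt} Adiprasito, K., I. B\'ar\'any, N.~H. Mustafa, and T. Terpai (2020): Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete \& Computational Geometry}, 64.

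\bibitem[Bernard et~al.(2026)]{bbl} Bernard, C., C. Blier-Wong, and J.-G. Lauzier (2026): Optimal robust comonotonic risk sharing under operational constraints. arXiv:2611.09452.

\bibitem[Borch(1962)]{borch} Borch, K. (1962): Equilibrium in a reinsurance market. \emph{Econometrica}, 30.

\bibitem[Burzoni et~al.(2022)]{bmw} Burzoni, M., C. Munari, and R. Wang (2022): Adjusted Expected Shortfall. \emph{Journal of Banking \& Finance}, 134.

\bibitem[Carlier et~al.(2012)]{cdg} Carlier, G., R.-A. Dana, and A. Galichon (2012): Pareto efficiency for the concave order and multivariate comonotonicity. \emph{Journal of Economic Theory}, 147.

\bibitem[Denneberg(1994)]{denneberg} Denneberg, D. (1994): \emph{Non-Additive Measure and Integral}. Kluwer.

\bibitem[Feldman(1973)]{feldman} Feldman, A.~M. (1973): Bilateral trading processes, pairwise optimality, and Pareto optimality. \emph{Review of Economic Studies}, 40.

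\bibitem[Filipovi\'c and Svindland(2008)]{fs} Filipovi\'c, D. and G. Svindland (2008): Optimal capital and risk allocations for law- and cash-invariant convex functions. \emph{Finance and Stochastics}, 12.

\bibitem[Fl{\aa}m(2016)]{flam} Fl{\aa}m, S.~D. (2016): Borch's theorem, equal margins, and efficient allocation. \emph{Insurance: Mathematics and Economics}, 70.

\bibitem[F\"ollmer and Schied(2016)]{follmer} F\"ollmer, H. and A. Schied (2016): \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th ed. De Gruyter.

\bibitem[Ghossoub and Zhu(2024)]{gz} Ghossoub, M. and M.~B. Zhu (2024): Efficiency in pure-exchange economies with risk-averse monetary utilities. arXiv:2406.02712.

\bibitem[Goldman and Starr(1982)]{gs} Goldman, S.~M. and R.~M. Starr (1982): Pairwise, $t$-wise, and Pareto optimalities. \emph{Econometrica}, 50.

\bibitem[Graham et~al.(1976)]{gjpw} Graham, D.~A., L.~P. Jennergren, D.~W. Peterson, and E.~R. Weintraub (1976): Trader-commodity parity theorems. \emph{Journal of Economic Theory}, 12.

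\bibitem[Jouini et~al.(2008)]{jst} Jouini, E., W. Schachermayer, and N. Touzi (2008): Optimal risk sharing for law invariant monetary utility functions. \emph{Mathematical Finance}, 18.

\bibitem[Landsberger and Meilijson(1994)]{lm} Landsberger, M. and I. Meilijson (1994): Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion. \emph{Annals of Operations Research}, 52.

\bibitem[Ludkovski and R\"uschendorf(2008)]{lr} Ludkovski, M. and L. R\"uschendorf (2008): On comonotonicity of Pareto optimal risk sharing. \emph{Statistics \& Probability Letters}, 78.

\bibitem[Luenberger(1992)]{luenberger} Luenberger, D.~G. (1992): Benefit functions and duality. \emph{Journal of Mathematical Economics}, 21.

\bibitem[Madden(1975)]{madden} Madden, P.~J. (1975): Efficient sequences of non-monetary exchange. \emph{Review of Economic Studies}, 42.

\bibitem[Mao and Wang(2020)]{mw} Mao, T. and R. Wang (2020): Risk aversion in regulatory capital principles. \emph{SIAM Journal on Financial Mathematics}, 11.

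\bibitem[Pinkus(1985)]{pinkus} Pinkus, A. (1985): \emph{$n$-Widths in Approximation Theory}. Springer.

\bibitem[Rader(1968)]{rader} Rader, T. (1968): Pairwise optimality and non-competitive behavior. In \emph{Papers in Quantitative Economics}, Vol.~1. University Press of Kansas.

\bibitem[Rockafellar and Uryasev(2002)]{ru} Rockafellar, R.~T. and S. Uryasev (2002): Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26.

\bibitem[Shaked and Shanthikumar(2007)]{ss} Shaked, M. and J.~G. Shanthikumar (2007): \emph{Stochastic Orders}. Springer.

\bibitem[Strassen(1965)]{strassen} Strassen, V. (1965): The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36.

\bibitem[Wilson(1968)]{wilson} Wilson, R. (1968): The theory of syndicates. \emph{Econometrica}, 36.

\end{thebibliography}

\end{document}
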